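\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}

\title{Exact Excitation Conditions and a Sharp Global Convergence Threshold for Block Coordinate Descent in Continuous-time System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block coordinate descent fits a sum of continuous-time transfer functions one term at a time. Its known consistency theorem is generic, presupposes convergence, and covers only uncorrelated or identical inputs. We strengthen it for open-loop data with stationary, possibly correlated, zero-order-hold inputs. First, we find the necessary and sufficient excitation condition for generic consistency. For additive models, the required order is the number of parameters. Under this condition, for almost every system and all large sample sizes, the Gauss--Newton version started near the true parameters converges linearly to a strongly consistent estimate. Second, if the blocks are minimized exactly over compact sets, each block is sufficiently excited and free of aliasing, and a coherence index is below $1/2$, then this convergence holds from every initial estimate and without genericity. For general correlated inputs, the constant $1/2$ cannot be raised.
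\end{abstract}

\section{Introduction}
Continuous-time system identification builds differential equation models from sampled records \cite{garnier08}. Many such models are sums of low-order transfer functions. The terms correspond to different inputs in a multi-input single-output (MISO) model, and to different modes in an additive single-input single-output (SISO) model. Block coordinate descent exploits this structure by refitting one term at a time. Versions based on the simplified refined instrumental variable method (SRIVC, \cite{young80}) appear in \cite{garnier07} and \cite{gonzalez23}.

The statistical analysis of these algorithms is due to Gonz\'alez, Classens, Rojas, Welsh and Oomen \cite{source}, who build on \cite{ss83,pan20}. Their main result \cite[Thm.~4.4]{source} states that the true parameters are generically the only converging point for large samples. It requires uncorrelated or identical inputs, a sampling condition, and an excitation order of twice the number of poles that each input drives. Related work treats estimators that update all terms jointly \cite{additive25,mimo25}. The theorem leaves three matters open. Its excitation order need not be the least possible, and convergence is assumed. Moreover, its genericity refers to the pair formed by the system and the limit model, so it does not exclude false limits for a given system.

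Exact excitation conditions are known for discrete-time SISO models \cite{gevers09}, and multivariable informativity tests are given in \cite{colin20}. They do not settle our problem, since the sampled model depends transcendentally on what may be far fewer parameters than it has coefficients. As for convergence, output-error costs can have false local minima \cite{ss82}. The closest global result that we know of is \cite{hegde12}, where a projected gradient method separates two nonconvex components with coherence below $1/11$. Alternating minimization over nonconvex sets is studied in \cite{ha17}.

The contributions of this paper, for open-loop data with stationary zero-order-hold (ZOH) inputs, are the following.
\begin{itemize}
\item[C1] We give the exact excitation condition for generic consistency, for arbitrarily correlated inputs and any sampling period. Under it, we prove local linear convergence and strong consistency of the Gauss--Newton (GN) version for almost every system (Theorem~\ref{thm:exc}).
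\item[C2] For exact block minimization over compact sets, with excitation and sampling conditions on each block, we prove that coherence below $1/2$ gives linear convergence to a strongly consistent estimate from every initial point (Theorem~\ref{thm:global}). No genericity is involved.
\item[C3] We show that the constant $1/2$ is sharp for correlated inputs (Theorem~\ref{thm:sharp}), and that excitation alone cannot exclude false limits in the additive SISO setup.
\end{itemize}
Section~\ref{sec:setup} describes the setups and Section~\ref{sec:bcd} the algorithm. Section~\ref{sec:stat} contains the statistical analysis, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes.

\textit{Notation}: The symbol $p$ is the differentiation operator and $|\cdot|$ is the Euclidean norm. For random variables, $\langle x,x'\rangle=\mathbb{E}\{xx'\}$ and $\|x\|^2=\langle x,x\rangle$. A stationary signal is persistently exciting (PE) of order $k$ if $k$ consecutive samples are linearly independent in this Hilbert space. A property is \emph{generic} on a connected open set if it holds outside the zeros of a nonzero analytic function, and hence on an open set of full measure.

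\section{Additive SISO, MISO and correlated setups}
\label{sec:setup}
For $i=1,\dots,K$, let $G_i(p,\bt_i)=B_i(p)/A_i(p)$, where
\begin{align*}
A_i(p)&=a_{i,n_i}p^{n_i}+\dots+a_{i,1}p+1,\\
B_i(p)&=b_{i,m_i}p^{m_i}+\dots+b_{i,0},
\end{align*}
with $n_i\ge1$ and $m_i\le n_i$. The vector $\bt_i$ collects the coefficients, and $\bb$ stacks $\bt_1,\dots,\bt_K$. We let $\bt_i$ range over the set $\Theta_i$ on which $A_i$ is Hurwitz of degree $n_i$. This set is open. It is connected because $A_i$ is a product of quadratic factors, and at most one linear factor, with arbitrary positive coefficients. A block is called biproper if $m_i=n_i$.

The inputs are constant between the instants $t_k=kh$, and
\[
y(t_k)=\sum_{i=1}^K G_i^*(p)u_i(t_k)+v(t_k),\quad k=1,\dots,N.
\]
Here $G_i^*=B_i^*/A_i^*$ has parameters $\bt_i^*\in\Theta_i$, with $A_i^*$ and $B_i^*$ coprime. The system and all filters start from rest.

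Two setups are considered in \cite{source}. In the \emph{MISO setup}, $\langle u_i(t_k),u_j(t_s)\rangle=0$ for $i\ne j$ and all $k,s$. In the \emph{additive SISO setup}, all inputs equal one signal $u$ and at most one block is biproper. Unless a setup is named, we allow any correlation between the inputs.

Let $n=\sum_i n_i$, let $d_0$ be the number of biproper blocks, and put $d_i=\min\{n_i+m_i+1,2n_i\}$ for $i\geq 1$. The number of parameters is
\[
d=\sum_{i=1}^K(n_i+m_i+1)=d_0+\sum_{i=1}^K d_i .
\]

\section{Block coordinate descent and its regular fixed points}
\label{sec:bcd}
Algorithm~\ref{alg} seeks the minimum of
\[
V_N(\bb)=\frac1N\sum_{k=1}^N\Big[y(t_k)-\sum_{i=1}^K G_i(p,\bt_i)u_i(t_k)\Big]^2 .
\]
\begin{algorithm}
\caption{Block coordinate descent}\label{alg}
\begin{algorithmic}[1]
\State Select $\bb^1$
\For{each sweep $l=1,2,\dots$}
\For{$i=1,\dots,K$}
\State Refit $\bt_i$, with the other blocks at their latest values
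\EndFor
\State Call the result $\bb^{l+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

In the \emph{exact version}, the refit returns any global minimizer of $V_N$ over a compact set $\Omega_i\subset\Theta_i$. We write $\Omega=\prod_i\Omega_i$. In the \emph{GN version}, it returns the limit of the iterates of
\begin{equation}\label{eq:gn}
\bt_i\mapsto\Gamma_{N,i}(\bb)=\bt_i-\tfrac12\mathbf{R}_{N,ii}^{-1}(\bb)\nabla_iV_N(\bb),
\end{equation}
started at the current $\bt_i$. Here $\mathbf{R}_{N,ii}$ is the $i$th diagonal block of $\mathbf{R}_N=N^{-1}\sum_k\bm\psi(t_k)\bm\psi^\top(t_k)$, and $\bm\psi$ is the gradient of the model output. SRIVC iterations may be used instead of \eqref{eq:gn}. With nonsingular normal matrices, the limits of both satisfy $\nabla_iV_N=\mathbf0$ \cite[Lemma~4.1]{source}.

Let $F$ be a $C^2$ cost. We call an interior point $\bar\bb$ of $\Omega$ a \emph{regular fixed point} of $F$ if $\nabla^2F(\bar\bb)\succ0$ and, for each $i$, $\bar\bt_i$ is the only minimizer of $F$ over $\Omega_i$ when the other blocks are held at $\bar\bb$. The next lemma makes the classical local theory of Gauss--Seidel methods \cite{ortega70} uniform in the cost.

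\begin{lemma}\label{lem:reg}
Let $\bar\bb$ be a regular fixed point of $F$. There are an open neighborhood $\cU\subset\Omega$ of $\bar\bb$ and constants $C>0$, $q\in(0,1)$ such that, for every $\tilde F$ close enough to $F$ in $C^2(\Omega)$:
\begin{itemize}
\item[(a)] $\tilde F$ has exactly one stationary point $\tilde\bb$ in $\cU$. It is a regular fixed point of $\tilde F$ and depends continuously on $\tilde F$.
\item[(b)] The exact version, applied to $\tilde F$ from any $\bb^1\in\cU$ and with any order of the blocks in each sweep, satisfies $|\bb^l-\tilde\bb|\le Cq^l$.
\end{itemize}
By shrinking $\cU$ and the tolerance on $\tilde F$, all intermediate iterates can be confined to any given neighborhood of $\bar\bb$.
\end{lemma}
\begin{proof}
Choose a product $\cD=\prod_i\cD_i\subset\operatorname{int}\Omega$ of closed balls centered at $\bar\bb$, and $\mu,M>0$, such that $\mu\mathbf I\preceq\nabla^2\tilde F\preceq M\mathbf I$ on $\cD$ for all $\tilde F$ near $F$. The minimizer $\tilde\bb$ of $\tilde F$ over $\cD$ is unique and continuous in $\tilde F$. For $\tilde F$ near $F$ it is therefore interior, and it is the only stationary point in $\cD$.

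With the other blocks at $\bar\bb$, the minimum of $F$ over the compact set $\Omega_i\setminus\operatorname{int}\cD_i$ exceeds $F(\bar\bb)$. Hence, for small $c>0$ and $\tilde F$ near $F$, every block minimizer of $\tilde F$ computed at a point of
\[
\mathcal L=\{\bb\in\cD:F(\bb)\le F(\bar\bb)+3c\}
\]
lies in $\operatorname{int}\cD_i$. Put $\cU=\{\bb\in\operatorname{int}\cD:F(\bb)<F(\bar\bb)+c\}$. Strict convexity on $\cD$ now gives (a). If also $|\tilde F-F|\le c$, then iterates started in $\cU$ stay in $\mathcal L$, because $\tilde F$ never increases. As $c\to0$, the set $\mathcal L$ shrinks to $\bar\bb$.

Let $\Delta_l=\tilde F(\bb^l)-\tilde F(\tilde\bb)$. Each update annihilates one block of the gradient and lowers $\tilde F$ by at least $\mu/2$ times the squared step. Thus
\begin{align*}
2\mu\Delta_{l+1}\le|\nabla\tilde F(\bb^{l+1})|^2&\le KM^2|\bb^{l+1}-\bb^l|^2\\
&\le(2KM^2/\mu)(\Delta_l-\Delta_{l+1}).
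\end{align*}
So $\Delta_{l+1}\le\Delta_l/[1+\mu^2/(KM^2)]$, and (b) follows from $\mu|\bb^l-\tilde\bb|^2\le2\Delta_l$.
\end{proof}

\section{Statistical Analysis}
\label{sec:stat}
We first identify the limit of $V_N$. We then treat persistence of excitation, convergence from arbitrary initial estimates, and sharpness.

\subsection{The limit cost}
The first assumption below is in force throughout. The second is used only where it is cited.

\begin{assumption}[Stationarity]\label{as:stat}
For $\bm\zeta=[u_1,\dots,u_K,v]^\top$, the correlations $\mathbb E\{\bm\zeta(t_k)\bm\zeta^\top(t_{k-\tau})\}$ are finite, do not depend on $k\in\mathbb Z$, and are the almost sure limits of the sample correlations. Also, $\langle u_i(t_k),v(t_s)\rangle=0$ for all $i,k,s$.
\end{assumption}

\begin{assumption}[Individual blocks]\label{as:block}
For each $i$, $\bt_i^*$ is interior to $\Omega_i$, every pole $\lambda$ of a model in $\Omega_i$ satisfies $|\operatorname{Im}\lambda|<\pi/h$, and $u_i$ is PE of order $\max\{2n_i,n_i+m_i+1\}$.
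\end{assumption}

For a stable proper filter $H$, let $Hu_i$ denote the steady-state value of $H(p)u_i(t_0)$. Define $\sigma^2=\|v(t_0)\|^2$ and
\[
e_i=[G_i^*-G_i(\cdot,\bt_i)]u_i,\qquad W(\bb)=\Big\|\sum_{i=1}^Ke_i\Big\|^2 .
\]
The matrix $\mathbf J=\frac12\nabla^2W(\bb^*)$ is the Gram matrix of the entries of $\bm\psi$ at $\bb^*$ in steady state.

The differential of $G_i$ is $(A_i\,\delta B-B_i\,\delta A)/A_i^2$, where $\delta A(0)=0$. If $A_i$ and $B_i$ are coprime, a zero numerator forces $A_i$ to divide $\delta A$, and so $\delta A=\delta B=0$. By counting dimensions,
\begin{equation}\label{eq:syl}
(\delta A,\delta B)\mapsto A_i\,\delta B-B_i\,\delta A
\end{equation}
is then a bijection onto the polynomials of degree at most $n_i+m_i$. The next two lemmas are of a standard kind \cite{ljung99}.

\begin{lemma}\label{lem:unif}
Almost surely, $V_N-\sigma^2\to W$ and $\mathbf R_N$ tends to its steady-state expectation, both in $C^2$ on compact subsets of $\prod_i\Theta_i$.
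\end{lemma}
\begin{proof}
By the state-space formulas, each term of a sampled impulse response is holomorphic in the filter coefficients, with a locally uniform exponential bound. The response is thus an analytic $\ell^1$-valued function of the coefficients. Hence all the derivatives in question are finite sums of terms $N^{-1}\sum_k(g*x)(t_k)(g'*x')(t_k)$, where $x,x'$ are entries of $\bm\zeta$ and $g,g'$ range over compact subsets of $\ell^1$.

These bilinear forms converge for finitely supported $g,g'$ by Assumption~\ref{as:stat}. By Young's inequality, they are bounded by $\|g\|_{\ell^1}\|g'\|_{\ell^1}$ times the sample root mean squares of $x$ and $x'$, which converge. The forms are therefore equicontinuous, and they converge uniformly on compact sets.
\end{proof}

\begin{lemma}\label{lem:id}
Let $H$ be stable and proper with at most $\nu$ poles, all with $|\operatorname{Im}\lambda|<\pi/h$. Let $u_i$ be PE of order $\nu+1$, or of order $\nu$ if $H$ is strictly proper. If $Hu_i=0$, then $H=0$.
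\end{lemma}
\begin{proof}
The numerator of the ZOH equivalent of $H$ annihilates $u_i$, so it vanishes by persistence of excitation. The sampled step response is then zero. It is an exponential polynomial with the distinct bases $1$ and $e^{\lambda h}$, so the step response vanishes identically.
\end{proof}

\subsection{Persistence of excitation of the inputs}
We recall the meaning of generic consistency in \cite{source}. By Lemma~\ref{lem:unif}, any limit $\bar\bb\in\prod_i\Theta_i$ of stationary points of $V_N$ is a stationary point of $W$. If its pairs $\bar A_i,\bar B_i$ are coprime, \eqref{eq:syl} turns stationarity into $\bm\Phi\bm\eta=\mathbf0$. Here $\bm\eta$ lists the coefficients of the polynomials $B_j^*\bar A_j-\bar B_jA_j^*$, and the $d\times d$ matrix $\bm\Phi$ has the entries
\[
\Big\langle\frac{p^k}{\bar A_i^2}u_i,\frac{p^{k'}}{A_j^*\bar A_j}u_j\Big\rangle ,
\]
with $0\le k\le n_i+m_i$ and $0\le k'\le n_j+m_j$. A nonsingular $\bm\Phi$ forces $\bar\bb=\bb^*$. The method is \emph{generically consistent} if $\bm\Phi$ is nonsingular for generic system and model denominators.

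Let $\cH_i$ be the closed span of $\{u_i(t_k):k<0\}$, and let $\cH_0$ be the span of $\{u_i(t_0):m_i=n_i\}$. Define
\begin{equation}\label{eq:r}
r=\min_{I\subset\{1,\dots,K\}}\Big[\dim\Big(\cH_0+\sum_{i\in I}\cH_i\Big)+\sum_{i\notin I}d_i\Big],
\end{equation}
where the last sum runs over $\{1,\dots,K\}\setminus I$. Taking $I=\emptyset$ shows that $r\le d$. The formula has the form of Rado's theorem on independent transversals \cite{rado42}. The Wronskian step below is akin to the classical fact that joins of curves have the expected dimension \cite{adlandsvik87}.

\begin{lemma}\label{lem:rank}
The rank of $\bm\Phi$ never exceeds $r$. It equals $r$ generically, and also generically under the restriction $\bar A_i=A_i^*$ for all $i$.
\end{lemma}
\begin{proof}
Let $\cT_i=\{(P/\bar A_i^2)u_i:\deg P<d_i\}$. The variables $(p^k/\bar A_i^2)u_i$ that index the rows of $\bm\Phi$ span $\cT=\cH_0+\sum_i\cT_i$. Since $\cT_i\subset\cH_i$ and $\dim\cT_i\le d_i$, we have $\operatorname{rank}\bm\Phi\le\dim\cT\le r$.

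If $\bar A_i=A_i^*$ for all $i$, then $\bm\Phi$ is a Gram matrix of rank $\dim\cT$. The minors of $\bm\Phi$ are analytic, so it suffices to find one choice of denominators with $\dim\cT=r$. We take $\bar A_i=(1+p/\lambda_i)^{n_i}$ with $\lambda_i>0$.

\emph{One block.} We claim that, for each finite-dimensional subspace $\cV$ and almost every $\lambda_i$,
\begin{equation}\label{eq:one}
\dim(\cV+\cT_i)=\min\{\dim\cV+d_i,\ \dim(\cV+\cH_i)\}.
\end{equation}
The inequality $\le$ is clear. Write the right side as $\dim\cV+\nu$, and put $j_0=2n_i-d_i$ and
\[
\gamma(\lambda)=\frac1{p+\lambda}u_i=\int_0^\infty e^{-\lambda t}u_i(-t)\,\mathrm dt .
\]
Expanding $P$ in powers of $p+\lambda_i$ shows that $\cT_i$ is spanned by the derivatives $\gamma^{(j)}(\lambda_i)$ with $j_0\le j<j_0+d_i$.

Choose independent $x_1,\dots,x_\nu\in\cV+\cH_i$ orthogonal to $\cV$. The analytic functions $\langle x_k,\gamma^{(j_0)}(\lambda)\rangle$ are linearly independent. Indeed, if a combination $x$ of the $x_k$ gives the zero function, then $t^{j_0}\langle x,u_i(-t)\rangle$ has zero Laplace transform. So $x$ is orthogonal to $\cH_i$ as well as to $\cV$, and $x=0$.

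The Wronskian of linearly independent analytic functions is not identically zero. Thus the matrix $[\langle x_k,\gamma^{(j_0+j-1)}(\lambda_i)\rangle]_{k,j=1}^\nu$ is nonsingular for almost every $\lambda_i$. This gives $\nu$ elements of $\cT_i$ that are independent modulo $\cV$, which proves \eqref{eq:one}.

\emph{Several blocks.} We show by induction on $k$ that, for each finite-dimensional $\cV$ and almost every $(\lambda_1,\dots,\lambda_k)$, the dimension of $\cV+\cT_1+\dots+\cT_k$ is given by \eqref{eq:r} with $(\cV,k)$ in place of $(\cH_0,K)$. The case $k=0$ is trivial. Put $\cT'=\sum_{i<k}\cT_i$. By \eqref{eq:one} and Fubini's theorem, the dimension is almost everywhere
\[
\min\{\dim(\cV+\cT')+d_k,\ \dim(\cV+\cH_k+\cT')\}.
\]
By the induction hypothesis for $\cV$, the first entry is the minimum over the sets $I$ with $k\notin I$. By the hypothesis for $\cV+\cH_k$, the second is the minimum over those with $k\in I$. If $\dim\cH_k=\infty$, the latter two quantities are both infinite. This completes the induction, and $\cV=\cH_0$ gives $\dim\cT=r$.
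\end{proof}

Below, ``for all large $N$'' means for $N\ge N_0$, where $N_0$ is almost surely finite and does not depend on the initial estimate.

\begin{theorem}[Exact excitation condition]\label{thm:exc}
Suppose that Assumption~\ref{as:stat} holds, and let $h>0$ be arbitrary.
\begin{itemize}
\item[(a)] The method is generically consistent if and only if $r=d$. In that case $\mathbf J\succ0$ for generic $\bb^*$.
\item[(b)] If $\mathbf J\succ0$, there are a neighborhood $\cU$ of $\bb^*$ and constants $C>0$, $q\in(0,1)$, all deterministic, with the following property. For all large $N$, $V_N$ has exactly one stationary point $\hat\bb_N$ in $\cU$, the GN version is well defined from every $\bb^1\in\cU$, and
\begin{equation}\label{eq:rate}
|\bb^l-\hat\bb_N|\le Cq^l,\qquad l\ge1 .
\end{equation}
Moreover, $\hat\bb_N\to\bb^*$ almost surely.
\item[(c)] If $r<d$, then a generic $\bb^*$ lies on a manifold of dimension $d-r$ whose points all give the same steady-state output.
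\end{itemize}
\end{theorem}
\begin{proof}
Coprimeness is generic. By \eqref{eq:syl}, $\mathbf J$ is congruent to $\bm\Phi$ evaluated at $\bar A_i=A_i^*$. So (a) follows from Lemma~\ref{lem:rank}. That lemma also shows that $\bb\mapsto\sum_iG_i(\cdot,\bt_i)u_i$ has constant rank $r$ near a generic point, and the constant rank theorem gives (c).

For (b), the maps \eqref{eq:gn} converge in $C^1$ near $\bb^*$ to maps $\Gamma_i$, by Lemma~\ref{lem:unif}. Since $\nabla W(\bb^*)=\mathbf0$, we have $\Gamma_i(\bb^*)=\bt_i^*$ and
\[
\frac{\partial\Gamma_i}{\partial\bt_i}(\bb^*)=\mathbf I-\mathbf J_{ii}^{-1}\mathbf J_{ii}=\mathbf0 .
\]
Let $\Omega$ be a product of closed balls centered at $\bb^*$ on which $\nabla^2W\succ0$ and each $\partial\Gamma_i/\partial\bt_i$ has norm at most $1/4$. Then $\bb^*$ is a regular fixed point of $W$. Lemmas~\ref{lem:reg} and~\ref{lem:unif} prove (b) for the exact version on this $\Omega$, with the iterates as close to $\bb^*$ as we wish.

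For such iterates and large $N$, the map \eqref{eq:gn} is $\frac12$-Lipschitz on the ball $\Omega_i$ and moves its center by at most half the radius. It is thus a contraction of $\Omega_i$ into itself. Its fixed point solves $\nabla_iV_N=\mathbf0$ and, by convexity, is the block minimizer. Hence the GN and exact versions coincide.
\end{proof}

\begin{corollary}\label{cor:setups}
In the MISO setup, $r=d$ if and only if each $u_i$ is PE of order $n_i+m_i+1$. In the additive SISO setup, $r=d$ if and only if $u$ is PE of order $d$. If in the latter setup $u$ is PE of order $2n+d_0$, then $\mathbf J\succ0$ for every system with pairwise coprime denominators whose poles satisfy $|\operatorname{Im}\lambda|<\pi/h$.
\end{corollary}
\begin{proof}
If $u_i$ is not PE of order $k$, a shortest linear relation among consecutive samples can be solved both forward and backward in time. Then $\dim\cH_i<k$ and $u_i(t_0)\in\cH_i$. In particular, $\dim\cH_i\ge k$ exactly when $u_i$ is PE of order $k$.

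The equality $r=d$ means that $\dim(\cH_0+\sum_{i\in I}\cH_i)\ge d_0+\sum_{i\in I}d_i$ for all $I$. In the MISO setup, different inputs contribute orthogonal subspaces. The stated orders are therefore sufficient, and the sets $I=\{i\}$ show that they are necessary. In the additive setup $\cH_1=\dots=\cH_K$ and $d_0\le1$, so the inequality for $I=\{1,\dots,K\}$ implies all the others.

For the last claim, a null vector of $\mathbf J$ gives polynomials $P_i$, through \eqref{eq:syl}, with $(\sum_iP_i/A_i^{*2})u=0$. By Lemma~\ref{lem:id}, $\sum_iP_i/A_i^{*2}=0$. The denominators are pairwise coprime, so each term is constant. All but at most one are strictly proper, so all vanish.
\end{proof}

\begin{remark}
The additive order $d$ replaces the order $2n$ of \cite{source}. For $K$ second-order modes with constant numerators it is $3K$ instead of $4K$, and for all-pole blocks of high order the saving approaches a factor of two. The order $2n$ is one short when $d=2n+1$, as is the order $2n_i$ for a biproper MISO block. We do not prove that the SRIVC iterations converge, but for large $N$ any converging point of that version in $\cU$ equals $\hat\bb_N$.
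\end{remark}

\subsection{Consistency analysis: arbitrary initial estimates}
Under Assumption~\ref{as:block}, Lemma~\ref{lem:id} and \eqref{eq:syl} give
\begin{equation}\label{eq:blockid}
\mathbf J_{ii}\succ0,\qquad e_i\ne0\ \text{ for }\bt_i\in\Omega_i\setminus\{\bt_i^*\}.
\end{equation}
We measure how far the errors of different blocks can cancel by
\[
\kappa=\inf_{\bb\in\Omega\setminus\{\bb^*\}}\frac{W(\bb)}{\sum_i\|e_i\|^2},\qquad
\rho_{ij}=\sup\frac{|\langle e_i,e_j\rangle|}{\|e_i\|\|e_j\|}.
\]
The supremum is over $\bt_i\in\Omega_i\setminus\{\bt_i^*\}$ and $\bt_j\in\Omega_j\setminus\{\bt_j^*\}$ for $i\ne j$, and we set $\rho_{ii}=0$. The \emph{coherence index} $\varrho$ is the spectral radius of the symmetric matrix $[\rho_{ij}]$. Expanding $W$ shows that $\kappa\ge1-\varrho$, so $\varrho<1/2$ implies $\kappa>1/2$. In the MISO setup $\varrho=0$.

The next proof compares each block minimizer with the true block, a device familiar from nonconvex projection methods \cite{hegde12}. It also uses the weighted maximum norm of \cite{chazan69}.

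\begin{theorem}[Global convergence]\label{thm:global}
Consider the exact version of Algorithm~\ref{alg}. Suppose that Assumptions~\ref{as:stat} and~\ref{as:block} hold and that $\kappa>1/2$.
\begin{itemize}
\item[(a)] For all large $N$, $V_N$ has a unique minimizer $\hat\bb_N$ over $\Omega$, and this is the only converging point of the algorithm. Moreover, $\hat\bb_N\to\bb^*$ almost surely.
\item[(b)] Suppose also that $\varrho<1/2$, or that $K=2$, or that each sweep begins with a block giving the largest decrease of $V_N$. Then, for all large $N$, \eqref{eq:rate} holds for every $\bb^1\in\Omega$, with deterministic $C>0$ and $q\in(0,1)$.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:blockid}, $W>0$ on $\Omega\setminus\{\bb^*\}$. Letting $\bb\to\bb^*$ along rays in the definition of $\kappa$ gives $\mathbf J\succeq\kappa\operatorname{diag}(\mathbf J_{ii})\succ0$. So $\bb^*$ is a regular fixed point of $W$. Lemmas~\ref{lem:reg} and~\ref{lem:unif} provide a neighborhood $\cU$ and a unique stationary point $\hat\bb_N\in\cU$, which tends to $\bb^*$. Put
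\[
W_0=\min_{\Omega\setminus\cU}W>0,\qquad\varepsilon_N=\max_\Omega|V_N-\sigma^2-W|.
\]

(a) Let $e=\sum_ie_i$. Replacing $\bt_i$ by $\bt_i^*$ changes $W$ to $\|e-e_i\|^2$, and
\[
\sum_{i=1}^K\big(W-\|e-e_i\|^2\big)=2W-\sum_{i=1}^K\|e_i\|^2\ge\Big(2-\frac1\kappa\Big)W .
\]
Put $\delta=(2-1/\kappa)W_0/(2K)$. Once $2\varepsilon_N\le\delta$, at every point outside $\cU$ some block update lowers $V_N$ by at least $\delta$. A point that is optimal in every block therefore lies in $\cU$. It is stationary, so it equals $\hat\bb_N$. Every global minimizer is optimal in every block. By continuity, so is every converging point.

(b) By Lemma~\ref{lem:reg}, it suffices to reach $\cU$ within a deterministic number of sweeps. If the best block comes first, each sweep that starts outside $\cU$ lowers $V_N$ by at least $\delta$. This can happen at most $1+\max_\Omega W/\delta$ times. If $K=2$, the second block is already optimal at $\bb^l$ for $l\ge2$, so the best block comes first automatically.

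Finally, let $\varrho<\varrho'<1/2$. By the Neumann series, the vector $\mathbf c=(\varrho'\mathbf I-[\rho_{ij}])^{-1}\mathbf1$ satisfies $c_i\ge1$ and $\sum_j\rho_{ij}c_j\le\varrho'c_i$. Let $e_i'$ be the error after updating block $i$. The update is at least as good as $\bt_i^*$, so
\[
\|e_i'\|^2+2\sum_{j\ne i}\langle e_i',e_j\rangle\le2\varepsilon_N .
\]
It follows that $\|e_i'\|\le2\sum_j\rho_{ij}\|e_j\|+\sqrt{2\varepsilon_N}$.

Put $\tau_N=\sqrt{2\varepsilon_N}/(1-2\varrho')$. If $\|e_j\|/c_j\le\tau_N+D$ for all $j$, with $D\ge0$, then $\|e_i'\|/c_i\le\tau_N+2\varrho'D$. After $l$ sweeps, therefore,
\[
\max_i\|e_i\|/c_i\le\tau_N+(2\varrho')^l\max_j\max_{\Omega_j}\|e_j\| .
\]
For a fixed $l$ and all large $N$ this forces $W<W_0$, so the iterate is in $\cU$.
\end{proof}

\begin{corollary}
Suppose that $v$ is i.i.d., has zero mean, and is independent of the inputs. In the situation of Theorem~\ref{thm:exc}(b) or Theorem~\ref{thm:global}(b), let $l_N=\lceil\ln N/\ln(1/q)\rceil$. Then $\sqrt N(\bb^{l_N}-\bb^*)$ converges in distribution to $\mathcal N(\mathbf0,\sigma^2\mathbf J^{-1})$.
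\end{corollary}
\begin{proof}
By \eqref{eq:rate}, $|\bb^{l_N}-\hat\bb_N|\le C/N$, and the rest is the classical argument \cite{ljung99}. We have $\nabla V_N(\bb^*)=-2N^{-1}\sum_k\bm\psi(t_k)v(t_k)$. Since $\mathbf R_N(\bb^*)\to\mathbf J$, also $\max_{k\le N}|\bm\psi(t_k)|^2/N\to0$. Conditionally on the inputs, Lindeberg's theorem gives $\sqrt N\nabla V_N(\bb^*)\to\mathcal N(\mathbf0,4\sigma^2\mathbf J)$. Expand $\nabla V_N(\hat\bb_N)=\mathbf0$ about $\bb^*$ and use Lemma~\ref{lem:unif}.
\end{proof}

The coherence can be bounded without knowing $\bb^*$. For poles $\lambda=-\xi+\mathrm i\omega$ and $\lambda'=-\xi'+\mathrm i\omega'$, put $\alpha=e^{\lambda h}$, $\alpha'=e^{\lambda'h}$ and
\begin{align}
s(\lambda,\lambda')&=\frac{(1-|\alpha|^2)(1-|\alpha'|^2)}{|1-\bar\alpha\alpha'|^2}\notag\\
&=\frac{\sinh(\xi h)\sinh(\xi'h)}{\sinh^2\frac{(\xi+\xi')h}2+\sin^2\frac{(\omega-\omega')h}2}.\label{eq:s}
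\end{align}
Let $s_{ij}\in(0,1]$ be the maximum of $s$ over the poles allowed by $\Omega_i$ and $\Omega_j$.

\begin{lemma}\label{lem:coh}
Suppose that Assumption~\ref{as:block} holds, and let $i\ne j$.
\begin{itemize}
\item[(a)] If the inputs have spectral densities with $|S_{ij}|\le c\sqrt{S_{ii}S_{jj}}$ at all frequencies, then $\rho_{ij}\le c$.
\item[(b)] In the additive SISO setup with strictly proper blocks, suppose that the input spectral density lies between $S_0>0$ and $\chi S_0$. Then
\[
\rho_{ij}\le2\chi\sqrt{n_in_js_{ij}}\,\big[1+\pi^{-1}\ln(1/s_{ij})\big].
\]
\item[(c)] If the input in (b) is white, then $\rho_{ij}^2\le\max_\Omega\sum s(\lambda,\lambda')$. The sum is over the zeros $\lambda$ of $A_iA_i^*$ and $\lambda'$ of $A_jA_j^*$, with multiplicity.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is the Cauchy--Schwarz inequality in the frequency domain.

For (b), let $E_i$ be the ZOH equivalent of $G_i^*-G_i$. It is strictly proper with denominator $\prod_{k=1}^{2n_i}(z-\alpha_k)$. It is therefore a combination of the orthonormal functions \cite{ninness97}
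\[
\frac{\sqrt{1-|\alpha_k|^2}}{z-\alpha_k}\prod_{k'<k}\frac{1-\bar\alpha_{k'}z}{z-\alpha_{k'}},
\]
with coefficients of $\ell^1$ norm at most $\sqrt{2n_i}\|E_i\|_2$. On the unit circle, the squared modulus of the $k$th function is the Poisson kernel $P_{\alpha_k}$. With normalized arc length and $x=\sqrt{1-s}$, a M\"obius change of variable and Parseval's identity give
\begin{align*}
\int\sqrt{P_\alpha P_{\alpha'}}&=\int\frac{\sqrt s}{|1-xz|}=\sqrt s\sum_{k\ge0}\binom{2k}k^2\frac{x^{2k}}{16^k}\\
&\le\sqrt s\,\big[1+\pi^{-1}\ln(1/s)\big].
\end{align*}
Here we used $\binom{2k}k\le4^k/\sqrt{\pi k}$ for $k\ge1$. The bound increases with $s\in(0,1]$. Now combine it with $|\langle e_i,e_j\rangle|\le\chi S_0\int|E_iE_j|$ and $\|e_i\|^2\ge S_0\|E_i\|_2^2$.

For (c), assume first that all the sampled poles are distinct. By Cauchy's determinant formula, the Gram determinant of the normalized functions $1/(z-\alpha)$ is the product of $1-s$ over all pairs of poles. Divide the determinant for the poles of both blocks by those for each block. The quotient is the product of the squared sines of the principal angles between the two spans, and it equals $\prod[1-s(\lambda,\lambda')]\ge1-\sum s(\lambda,\lambda')$. Each squared cosine is thus at most $\sum s(\lambda,\lambda')$. Repeated poles follow by continuity.
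\end{proof}

\begin{remark}
In case (b), suppose that the values of $|\operatorname{Im}\lambda|$ for different blocks lie in fixed disjoint closed subintervals of $[0,\pi/h)$. By \eqref{eq:s}, $\varrho\to0$ as the permitted damping tends to zero. Theorem~\ref{thm:global} thus covers sufficiently lightly damped modes in known bands, whatever their gains. It does require a global search within each block, which GN iterations from an arbitrary point need not deliver.
\end{remark}

\subsection{Sharpness of the threshold}
Neither constant $1/2$ in Theorem~\ref{thm:global} can be improved.

\begin{theorem}\label{thm:sharp}
Let $K\ge2$ and $0<\epsilon<1/2$. There are a sampling period, Gaussian inputs and noise, rectangles $\Omega_i$ of first-order models, and nonempty open sets $\mathcal O,\cU\subset\Omega$ such that, for every $\bb^*\in\mathcal O$:
\begin{itemize}
\item[(a)] Assumptions~\ref{as:stat} and~\ref{as:block} hold, $\varrho\le\frac12+\epsilon$ and $\kappa\ge\frac12-\epsilon$.
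\item[(b)] For all large $N$, the exact version started in $\cU$, with any order of the blocks, converges to a point whose almost sure limit as $N\to\infty$ differs from $\bb^*$.
\end{itemize}
\end{theorem}
\begin{proof}
It suffices to treat $K=2$, since further blocks can be given independent white inputs. Let $G_i=b_i/(a_ip+1)$. Fix $L>0$ with $\epsilon L^2>2$, let $T>1$ be large, and take
\[
\Omega_i=[1/(2T),2T]\times[1/2,3/2].
\]
The nominal system has $\mathbf a^*=(1/T,T)$ and $\mathbf b^*=\mathbf1$. We construct a regular fixed point near $\bar{\mathbf a}=(T,1/T)$, $\mathbf b=\mathbf1$.

\emph{Step 1: fixed gains.} For $\omega\in\{L,1/L\}$, put
\[
f_a=\frac{1-\mathrm ia\omega}{1+\mathrm ia\omega},\qquad w=\frac{f_{1/T}}{f_T},\qquad c_\omega=\frac{\epsilon-w}{1-w}.
\]
As $T\to\infty$, $w\to-1$ and $c_\omega\to(1+\epsilon)/2$. So $|c_\omega|\le\frac12+\epsilon<1$ for large $T$. With $E_i=G_i^*(\mathrm i\omega)-G_i(\mathrm i\omega)$, define
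\[
F_0=4\sum_\omega\big[|E_1|^2+|E_2|^2+2\operatorname{Re}(c_\omega\overline{E_1}E_2)\big]\ge0 .
\]
Let $D=f_{1/T}-f_T$ and $\delta_i=f_{a_i}-f_{\bar a_i}$. For $\mathbf b=\mathbf1$ we have $2G_i=1+f_{a_i}$, so $2E_1=D-\delta_1$ and $2E_2=-D-\delta_2$. The choice of $c_\omega$ gives
\begin{align*}
(1-c_\omega)D&=-(1-\epsilon)f_T,\\
(1-c_\omega)\overline D&=(1-\epsilon)\overline{f_{1/T}} .
\end{align*}
At each frequency, the term of $F_0$ linear in $\delta_i$ is therefore $2(1-\epsilon)\operatorname{Re}(\overline{\delta_i}f_{\bar a_i})$. Since $|f_a|=1$ for all $a$, it equals $-(1-\epsilon)|\delta_i|^2$. Thus $F_0(\mathbf a,\mathbf1)-F_0(\bar{\mathbf a},\mathbf1)$ is exactly
\begin{equation}\label{eq:F0}
\sum_\omega\big[\epsilon|\delta_1|^2+\epsilon|\delta_2|^2+2\operatorname{Re}(c_\omega\overline{\delta_1}\delta_2)\big].
\end{equation}
As $a\mapsto f_a$ is injective, each $\bar a_i$ is the unique minimizer in its coordinate.

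Next, $|\partial f_a/\partial\ln a|=2a\omega/(1+a^2\omega^2)$. Multiplied by $T$, this tends to $2/\omega$ at $a=T$ and to $2\omega$ at $a=1/T$. Consider the matrix of the quadratic part of \eqref{eq:F0} in the variables $\ln(a_i/\bar a_i)$, multiplied by $T^2$. Its diagonal entries tend to $4\epsilon(L^2+L^{-2})>8$, and the modulus of its off-diagonal entry has upper limit at most $8$. We fix $T$ so large that this matrix is positive definite.

\emph{Step 2: free gains.} Let $F_\Lambda=F_0+\Lambda|\mathbf b-\mathbf1|^2$ and $\mathbf x=\sqrt\Lambda(\mathbf b-\mathbf1)$. Choose $R>0$ with $R^2>\max_\Omega F_0$. On the box $|x_i|\le R$, the function $F_\Lambda$ of $(\mathbf a,\mathbf x)$ tends in $C^2$ to $F_0(\mathbf a,\mathbf1)+|\mathbf x|^2$ as $\Lambda\to\infty$. By Step~1, this limit has the regular fixed point $(\bar{\mathbf a},\mathbf0)$.

By Lemma~\ref{lem:reg}, for a large fixed $\Lambda$ the cost $F_\Lambda$ has a regular fixed point $\bar\bb\ne\bb^*$ on the box. No block minimizer has $|x_i|>R$, since setting $x_i=0$ would lower the cost. So $\bar\bb$ is a regular fixed point on all of $\Omega$.

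\emph{Step 3: sampled data.} The cost $F_\Lambda$ is the integral of the Hermitian form in $(E_1,E_2)$ given by a positive semidefinite matrix measure. This measure has mass $\Lambda\mathbf I$ at zero, mass
\[
2\begin{bmatrix}1&c_\omega\\ \overline{c_\omega}&1\end{bmatrix}
\]
at $\omega\in\{L,1/L\}$, and the conjugate mass at $-\omega$. Spread each mass uniformly over a short interval centered at its frequency. For small $h$, the result is the spectral density on $[-\pi/h,\pi/h]$ of an ergodic Gaussian pair of sampled inputs, each PE of every order. Add independent white Gaussian noise. Then (a) holds for every interior $\bb^*$, by Lemma~\ref{lem:coh}(a).

The ZOH frequency response $b(1-e^{-h/a})/(e^{\mathrm i\omega h}-e^{-h/a})$ tends to $b/(1+\mathrm ia\omega)$ as $h\to0$. The convergence is uniform on compact sets and includes the parameter derivatives. Hence $W$ is arbitrarily close to $F_\Lambda$ in $C^2(\Omega)$ if $h$ and the intervals are small and $\bb^*$ lies in a small neighborhood $\mathcal O$ of the nominal system. Lemmas~\ref{lem:reg} and~\ref{lem:unif}, applied at $\bar\bb$, give (b).
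\end{proof}

\section{Examples}
\label{sec:ex}
Both examples concern the additive SISO setup. They are analytical and involve no simulation.

\subsection{Global convergence for a two-mode system}
The test system of \cite{source} has white input, $h=0.02$, and
\[
G_1^*=\frac2{0.25p^2+0.25p+1},\quad G_2^*=\frac1{0.025p^2+0.01p+1}.
\]
Its poles are approximately $-0.5\pm1.94\mathrm i$ and $-0.2\pm6.32\mathrm i$. Let $\Omega_1,\Omega_2$ be any compact sets that contain the true blocks in their interiors and whose poles satisfy, respectively,
\begin{align*}
-0.52&\le\operatorname{Re}\lambda<0,& |\operatorname{Im}\lambda|&\le2,\\
-0.21&\le\operatorname{Re}\lambda<0,& 6.3\le|\operatorname{Im}\lambda|&\le150 .
\end{align*}
The numerator in \eqref{eq:s} is at most $4.37\cdot10^{-5}$. The function $\csc^2$ is convex and decreasing on $(0,\pi/2]$, so Lemma~\ref{lem:coh}(c) gives
\[
\varrho^2\le8\,(4.37\cdot10^{-5})(\csc^20.043+\csc^20.083)<0.241 .
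\]
Thus $\varrho<1/2$, and Theorem~\ref{thm:global} applies to every initial estimate in $\Omega$.

\subsection{False converging points under rich excitation}
Let $(n_1,m_1)=(2,0)$ and $(n_2,m_2)=(2,1)$. Let $u$ be any input that is PE of order $8$, for instance white noise. Take coprime Hurwitz quadratics $A$ and $\tilde A$ with constant term one and zeros in $|\operatorname{Im}\lambda|<\pi/h$. Let each $\Omega_i$ satisfy the pole restriction of Assumption~\ref{as:block} and contain both $1/A$ and $1/\tilde A$ in its interior.

The systems $(1/A,1/\tilde A)$ and $(1/\tilde A,1/A)$ have the same cost $W$. By Corollary~\ref{cor:setups} and \eqref{eq:blockid}, the second is a regular fixed point of it. Now let $\bb^*$ be any system close to the first with $b_{2,1}^*\ne0$. By Lemmas~\ref{lem:reg} and~\ref{lem:unif}, for large $N$ the exact version converges, from an open set of initial estimates, to points that tend to a model $(\bar G_1,\bar G_2)$ near $(1/\tilde A,1/A)$.

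If $\bar G_1+\bar G_2$ were equal to $G_1^*+G_2^*$, the partial fractions near the zeros of $\tilde A$ would give $\bar G_1=G_2^*$. This is impossible, because their relative degrees differ. The method thus returns a wrong transfer function for an open set of systems and initial estimates. In particular, the genericity in \cite[Thm.~4.4]{source} cannot be read as uniqueness of the converging point for almost every system.

\section{Conclusions}
\label{sec:concl}
For open-loop data with stationary ZOH inputs, block coordinate descent is generically consistent exactly when $r=d$. Under this condition its GN version converges locally for almost every system. With exact block minimization and Assumption~\ref{as:block}, a coherence index below $1/2$ gives convergence to a strongly consistent estimate from every initial point. This constant is sharp for correlated inputs. We have not determined whether it can be raised within the additive SISO setup alone.

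\begin{thebibliography}{99}
\bibitem{garnier08} H. Garnier and L. Wang, Eds., \emph{Identification of Continuous-time Models from Sampled Data}. Springer, 2008.
\bibitem{young80} P. C. Young and A. J. Jakeman, ``Refined instrumental variable methods of recursive time-series analysis. Part III. Extensions,'' \emph{Int. J. Control}, vol. 31, 1980.
\bibitem{garnier07} H. Garnier, M. Gilson, P. C. Young, and E. Huselstein, ``An optimal IV technique for identifying continuous-time transfer function model of multiple input systems,'' \emph{Control Eng. Pract.}, vol. 15, 2007.
\bibitem{gonzalez23} R. A. Gonz\'alez, C. R. Rojas, S. Pan, and J. S. Welsh, ``Parsimonious identification of continuous-time systems: A block-coordinate descent approach,'' in \emph{IFAC World Congress}, 2023.
\bibitem{source} R. A. Gonz\'alez, K. Classens, C. R. Rojas, J. S. Welsh, and T. Oomen, ``Statistical analysis of block coordinate descent algorithms for linear continuous-time system identification,'' \emph{IEEE Control Syst. Lett.}, vol. 8, 2024, arXiv:2404.09071.
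\bibitem{ss83} T. S\"oderstr\"om and P. Stoica, \emph{Instrumental Variable Methods for System Identification}. Springer, 1983.
\bibitem{pan20} S. Pan, R. A. Gonz\'alez, J. S. Welsh, and C. R. Rojas, ``Consistency analysis of the simplified refined instrumental variable method for continuous-time systems,'' \emph{Automatica}, vol. 113, 2020.
\bibitem{additive25} R. A. Gonz\'alez, K. Classens, C. R. Rojas, J. S. Welsh, and T. Oomen, ``Identification of additive continuous-time systems in open and closed loop,'' \emph{Automatica}, 2025.
\bibitem{mimo25} R. A. Gonz\'alez, M. van der Hulst, K. Classens, and T. Oomen, ``Statistically optimal structured additive MIMO continuous-time system identification,'' arXiv:2505.14169, 2025.
\bibitem{gevers09} M. Gevers, A. S. Bazanella, X. Bombois, and L. Mi\v{s}kovi\'c, ``Identification and the information matrix: How to get just sufficiently rich?'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 12, 2009.
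\bibitem{colin20} K. Colin, X. Bombois, L. Bako, and F. Morelli, ``Data informativity for the open-loop identification of MIMO systems in the prediction error framework,'' \emph{Automatica}, vol. 117, 2020.
\bibitem{ss82} T. S\"oderstr\"om and P. Stoica, ``Some properties of the output error method,'' \emph{Automatica}, vol. 18, 1982.
\bibitem{hegde12} C. Hegde and R. G. Baraniuk, ``Signal recovery on incoherent manifolds,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{ha17} W. Ha and R. F. Barber, ``Alternating minimization and alternating descent over nonconvex sets,'' arXiv:1709.04451, 2017.
\bibitem{ortega70} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\bibitem{ljung99} L. Ljung, \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.
\bibitem{rado42} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol. 13, 1942.
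\bibitem{adlandsvik87} B. {\AA}dlandsvik, ``Joins and higher secant varieties,'' \emph{Math. Scand.}, vol. 61, pp. 213--222, 1987.
\bibitem{chazan69} D. Chazan and W. Miranker, ``Chaotic relaxation,'' \emph{Linear Algebra Appl.}, vol. 2, 1969.
\bibitem{ninness97} B. Ninness and F. Gustafsson, ``A unifying construction of orthonormal bases for system identification,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.
\end{thebibliography}
\end{document}
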